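# The Iteration Complexity of Gaussian Denoising via Exact Blahut-Arimoto

Claude

*Autonomous unpublished manuscript*

## Abstract

The Blahut-Arimoto algorithm (BA) learns a denoiser from noisy data by repeatedly retraining a generative model on its own reconstructions. We study how many rounds this takes for Gaussian noise of known variance, when each round is exact and uses the population law of the noisy data.

Start from an untrained Gaussian or uniform model on the scale of the source. We show that after $k\le n$ rounds, for every source in $\mathbb R^n$ with finite second moment, the per-pixel error exceeds the Bayes error by at most $\sqrt n/k$ times the noise variance, up to logarithms of $n$ and of the signal-to-noise ratio. A lattice source with polynomial signal-to-noise ratio gives a lower bound of order $\min\{1,\sqrt n/k\}$, up to logarithms, for $k$ up to order $n/\log^2 n$. At unit signal-to-noise ratio, order $n^{1/4}$ rounds can still be necessary. If the benchmark is the Bayes error at a slightly larger noise level, the number of rounds does not depend on the dimension.

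## 1 Introduction

Our goal is to determine how fast BA [2, 3] learns to denoise. Batch denoising via BA (BDBA) [1] starts from an untrained score-based model. It then alternates between denoising the observations and refitting the model to the results. The same loop underlies several recent methods that learn diffusion priors from corrupted data [4, 5, 6, 7]. Each round costs a training run, so the number of rounds matters.

Lemma 1 of [1] asserts convergence for a model of unlimited capacity, with no rate. Classical rates for BA concern the rate-distortion objective. That objective measures how well the model fits the noisy data, whereas denoising is judged against the clean data.

In this paper, we convert the first kind of error into the second for Gaussian noise, assuming only that the source has a finite second moment. For exact population BA, this gives two upper bounds.

- A number of rounds independent of $n$ suffices to approach the Bayes error at a slightly larger noise level.
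- About $\sqrt n$ rounds suffice to approach the Bayes error at the true noise level.

Both counts depend logarithmically on the signal-to-noise ratio. We then prove that $\sqrt n$ is the right order, up to logarithms, when that ratio may be polynomial in $n$. The lower bound follows the nonlinear iteration on a source with exponentially many atoms.

## 2 Background

### 2.1 Batch Denoising

We observe $\mathbf y=\mathbf x^*+\sigma\mathbf z$, where $\mathbf x^*\sim\pi$ and $\mathbf z\sim\mathcal N(0,I_n)$ are independent. The level $\sigma$ is known and the source $\pi$ is not. Write $p$ for the density of $\mathbf y$, and $\varphi_t$ for the density of $\mathcal N(0,tI_n)$. The per-pixel Bayes error at noise level $\tau$ is

$$M(\tau):=\tfrac1n\,\mathbb E\big\|\mathbf x^*-\mathbb E[\mathbf x^*\mid\mathbf x^*+\tau\mathbf z]\big\|^2 .$$

It is nondecreasing in $\tau$ and at most $\tau^2$.

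A denoiser draws $\mathbf x\sim r(\cdot|\mathbf y)$. We measure the error of its sample, as in [1], and of its mean:

$$D^*:=\tfrac1n\mathbb E\|\mathbf x-\mathbf x^*\|^2,\qquad \bar D:=\tfrac1n\mathbb E\big\|\mathbb E[\mathbf x|\mathbf y]-\mathbf x^*\big\|^2 .$$

Always $\bar D\ge M(\sigma)$. The true posterior has $\bar D=M(\sigma)$ and $D^*=2M(\sigma)$.

### 2.2 Rate Distortion

Set $\beta=1/(2\sigma^2)$. For a model $q$, meaning a probability measure on $\mathbb R^n$, define

$$f_q:=q*\varphi_{\sigma^2},\qquad q(d\mathbf x|\mathbf y):=\frac{\varphi_{\sigma^2}(\mathbf y-\mathbf x)\,q(d\mathbf x)}{f_q(\mathbf y)} .$$

The rate-distortion objective of a pair $(q,r)$ is $\mathbb E\,\mathrm{KL}(r(\cdot|\mathbf y)\|q)+\beta\,\mathbb E\|\mathbf y-\mathbf x\|^2$, and $R(\beta)$ is its minimum.

Up to an additive constant, this objective is the divergence between the joint laws $p(\mathbf y)r(d\mathbf x|\mathbf y)$ and $q(d\mathbf x)\varphi_{\sigma^2}(\mathbf y-\mathbf x)$. That divergence vanishes for $q=\pi$ and its posterior. So the *gap* between the objective and $R(\beta)$ equals the divergence itself:

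$$\Delta=\mathrm{KL}(p\|f_q)+\mathbb E\,\mathrm{KL}\big(r(\cdot|\mathbf y)\,\|\,q(\cdot|\mathbf y)\big).\tag{1}$$

## 3 Methods

### 3.1 The iteration

Algorithm 1 is BDBA with an infinite batch, unlimited model capacity and exact sampling.

**Algorithm 1** Exact BA

1. Input: an initial model $q_0$ and a number of rounds $k$.
2. For $j=0,\dots,k-1$, let $q_{j+1}$ be the law of $\mathbf x$ when $\mathbf y\sim p$ and $\mathbf x\sim q_j(\cdot|\mathbf y)$.
3. Return the denoiser $q_k(\cdot|\mathbf y)$.

With $f_j:=f_{q_j}$, the update is

$$q_{j+1}=g_j\,q_j,\qquad g_j:=\varphi_{\sigma^2}*(p/f_j).\tag{2}$$

Let $D_k^*$, $\bar D_k$ and $\Delta_k=\mathrm{KL}(p\|f_k)$ be the errors and the gap of the returned denoiser. We consider two untrained starts, each with a scale $B\ge\sigma$.

- **(G)** $\mathbb E\|\mathbf x^*\|^2\le nB^2$ and $q_0=\mathcal N(0,B^2I_n)$.
- **(U)** $\mathbf x^*\in[-B,B]^n$ and $q_0$ is uniform on this cube.

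The source need not have a density. Throughout, $c$ and $C$ denote positive absolute constants.

### 3.2 Theoretical analysis

**Lemma 1.** *If $\Delta_0<\infty$, then $\Delta_k$ is nonincreasing. For every probability measure $\mu$ and every $k\ge1$,*

$$\Delta_k\le\frac{W_2^2(\pi,\mu)}{2\sigma^2}+\frac{\mathrm{KL}(\mu\|q_0)}k ,$$

*where $W_2$ is the Wasserstein distance. Under (G) or (U),*

$$\Delta_k\le n\varepsilon_k,\qquad \varepsilon_k:=\frac{1+\ln(B\sqrt k/\sigma)}k .$$

This is the classical telescoping argument for BA [2, 8], with a smoothed source as the comparison point. Appendix A gives the details. The next theorem turns the gap into a denoising guarantee.

**Theorem 1.** *Let $\mathbb E\|\mathbf x^*\|^2\le nB^2$ with $B\ge\sigma$. Let $(q,r)$ have finite gap $\Delta$, and put $\varepsilon=\Delta/n$. For every $0<\delta\le\frac12$,*

$$2M((1-\delta)\sigma)-4\sigma^2\Big(\delta+\frac\varepsilon\delta\Big)\le D^*\le2M((1+\delta)\sigma)+4\sigma^2\Big(\delta+\frac\varepsilon\delta\Big).\tag{3}$$

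*If $r$ is the posterior of $q$, then also*

$$\bar D\le M((1+\delta)\sigma)+3\sigma^2\Big(\delta+\frac\varepsilon\delta\Big),\tag{4}$$

$$\max\big\{\bar D-M(\sigma),\ |D^*-2M(\sigma)|\big\}\le C\sigma^2(1+\Delta)\sqrt{\frac{\ln(2nB/\sigma)}n}.\tag{5}$$

Appendix B contains the proof. Theorem 1 does not depend on how $(q,r)$ was obtained. It applies to a model trained on a finite batch and evaluated on fresh observations. Bound (3) also applies to deterministic lossy codes, with the entropy of the codeword as the rate.

**Theorem 2.** *Under (G) or (U), for all $n,k\ge1$ and $0<\delta\le\frac12$, exact BA satisfies*

$$\bar D_k\le M((1+\delta)\sigma)+3\sigma^2\Big(\delta+\frac{\varepsilon_k}\delta\Big),\tag{6}$$

$$\max\big\{\bar D_k-M(\sigma),\ |D_k^*-2M(\sigma)|\big\}\le C\sigma^2\,\frac{\sqrt n\,\ln^{3/2}(2nB/\sigma)}{\min\{k,n\}}.\tag{7}$$

*Moreover, $D_k^*$ satisfies (3) with $\varepsilon=\varepsilon_k$.*

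The dimension does not appear in (6). It can affect the number of rounds only if $M$ rises steeply just above $\sigma$. The next corollary gives two settings in which this causes no loss.

**Corollary 1.** *Assume (G) or (U).*

*(i) Let $B\ge2\sigma_0$, and suppose $\varepsilon_k\le\frac14$ at level $\sigma_0$. If BA is run separately at each level $\sigma$, then for every source and dimension,*

$$\int_{\sigma_0}^{2\sigma_0}\big(\bar D_k-M(\sigma)\big)\frac{d\sigma}\sigma\le18\,\sigma_0^2\sqrt{\varepsilon_k}.$$

*(ii) Let $\mathbf x^*$ be the first $n$ terms of a fixed stationary process, with $B$ and $\sigma$ fixed. Then $\sup_n\big(\bar D_k-M(\sigma)\big)\to0$ as $k\to\infty$.*

Theorem 2 and Corollary 1 are proved in Appendix C. For general sources, the factor $\sqrt n$ in (7) is necessary.

**Theorem 3.** *For all sufficiently large $n$, there is a source satisfying (U) with $B=n^4\sigma$ for which*

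$$\bar D_k-M(\sigma)\ge c\,\sigma^2\min\Big\{1,\frac{\sqrt n}{k\ln n}\Big\}\qquad\text{for all }1\le k\le\frac{cn}{\ln^2n}.\tag{8}$$

*The same lower bound holds for $D_k^*-2M(\sigma)$ when $C\ln n\le k\le cn/\ln^3n$.*

The proof occupies Appendix D. Bounds (6) to (8) show that, under (U) with $B=n^4\sigma$, the worst-case excess error is $\sigma^2\min\{1,\sqrt n/k\}$ up to logarithms, throughout the range of (8).

A polynomial dependence on $n$ remains when signal and noise have comparable power.

**Theorem 4.** *For all sufficiently large $n$, there is a source satisfying (G) with $B=\sigma$ for which $\bar D_k-M(\sigma)\ge c\sigma^2$ for all $1\le k\le cn^{1/4}$.*

This is proved in Appendix E.

**How to select $k$?** By (6), $O(\delta^{-2}\ln(B/(\sigma\delta)))$ rounds bring the error within $O(\delta\sigma^2)$ of the Bayes error at level $(1+\delta)\sigma$, whatever the number of pixels. A guarantee at level $\sigma$ itself, valid for all sources, calls for (7). A pretrained start enters through Lemma 1: if $\mathrm{KL}(\pi\|q_0)$ is finite, then (6) holds with $\mathrm{KL}(\pi\|q_0)/(nk)$ in place of $\varepsilon_k$.

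## 4 Example

This section explains Theorem 3 informally. The proofs do not depend on it. Take $\sigma=1$.

First let the source be the single point $0$, and let $q_k=\mathcal N(0,v_kI_n)$. Then (2) gives

$$v_{k+1}=\frac{v_k}{1+v_k}+\Big(\frac{v_k}{1+v_k}\Big)^2=v_k-v_k^3+O(v_k^4).$$

So $v_k\asymp k^{-1/2}$, and the remaining blur costs about $nv_k^2\asymp n/k$ nats of likelihood. This does little harm, because no other explanation of $\mathbf y$ competes.

Now let the source be a lattice whose density is at the decoding threshold. The correct point must compete with the combined likelihood of all the others. Its margin, when positive, is of order $\sqrt n$ nats, which is the size of the fluctuations of $\|\mathbf z\|^2$. A blur costing $n/k$ nats erases that margin with probability about $\min\{1,\sqrt n/k\}$. On those observations the Bayes rule recovers the signal, while BA makes an error of constant size per pixel.

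The main work is to show that the other lattice points cannot make the blur shrink faster.

## 5 Related Work

Theorem 1 of [1] states a bound on the error at the BA fixed point in terms of $R(\beta)$. Our results differ in two respects: they hold after finitely many rounds, and their benchmark is the Bayes error. Iteration (2) is also the EM algorithm, which Rozet et al. [4] and Bai et al. [5] implement with diffusion models.

The closest convergence results are those of DiffEM [6] and stochastic forward-backward deconvolution [7]. DiffEM bounds the divergence between observation laws, and obtains convergence of the prior under an additional identifiability condition. The analysis in [7] bounds differences of characteristic functions. We know of no earlier dimension-free bound comparing the iterates' denoising error with a Bayes error for arbitrary sources, and of no matching lower bound in the dimension.

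The factor two in (3) is due to Donoho [9]. Weissman and Ordentlich [10] and Song et al. [11] develop the connection between good codes and posterior sampling, asymptotically and for stationary sources. For Gaussian noise and squared error, (3) is a finite-dimensional version that needs no stationarity.

Jiang and Zhang [12], Saha and Guntuboyina [13], and Chen and Wu [14] bound excess denoising error by Hellinger distance. Their bounds are designed for small distances in low dimension, where they are sharper than ours. Bound (5) remains useful when the divergence is nearly $\sqrt n$, and (4) when it is a small multiple of $n$. Verdú [15] expresses the divergence as an integral of the excess error over noise levels, which does not by itself control a given level. We use the I-MMSE identity [16].

Several ideas behind the lower bounds are known. The Bayes error of a good code jumps at capacity [17], lattices have a decoding threshold [18], and EM is slow near singular mixtures [19]. The width of the Gaussian shell also produces a square root of the dimension in the sampling lower bound of Xun and Price [20]. Our lattice comes from the smooth covering theorem of Ordentlich, Regev and Weiss [21].

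## 6 Conclusions and Future work

Under Gaussian noise, exact BA from an untrained start approaches the Bayes error at a slightly inflated noise level in a dimension-free number of rounds. Without the inflation, and with polynomial signal-to-noise ratio allowed, the worst-case number of rounds is $\sqrt n$ up to logarithms.

Two questions remain. At unit signal-to-noise ratio, we place the exponent only between $1/4$ and $1/2$. Also, Theorems 2 to 4 concern exact iterations. Theorem 1 covers trained networks, but we do not prove that training on a finite batch makes their gap small.

## A Proof to Lemma 1

In all appendices we rescale to $\sigma=1$, write $\varphi=\varphi_1$, and drop boldface. We use the variational inequality

$$\ln\mathbb E_Qe^F\ge\mathbb E_PF-\mathrm{KL}(P\|Q).\tag{9}$$

*Proof.* The joint law $p(y)q_j(dx|y)$ has $x$-marginal $q_{j+1}$. Its divergence from $q_j(dx)\varphi(y-x)$ is $\Delta_j$. By the chain rule, its divergence from $q_{j+1}(dx)\varphi(y-x)$ is at most $\Delta_j$. Passing to $y$-marginals gives $\Delta_{j+1}\le\Delta_j$.

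Apply (9) with $Q=\mathcal N(x,I)$ and $P=\mathcal N(x^*,I)$:

$$\ln g_j(x)\ge\mathbb E_z\ln\frac p{f_j}(x^*+z)-\tfrac12\|x-x^*\|^2 .$$

Average over an optimal coupling of $x\sim\mu$ and $x^*\sim\pi$, and sum over $j<k$. This gives

$$k\Delta_k-\tfrac k2W_2^2(\pi,\mu)\le\mathbb E_\mu\ln\prod_{j<k}g_j\le\mathrm{KL}(\mu\|q_0).$$

The last step is (9), since $\int\prod_{j<k}g_j\,dq_0=1$.

Under (G) or (U), let $\mu$ be the law of $(1-\eta)x^*+\eta w$, where $w\sim q_0$ is independent of $x^*$ and $\eta=1/(B\sqrt k)$. Then $\frac12W_2^2\le\eta^2nB^2=n/k$. By convexity, $\mathrm{KL}(\mu\|q_0)$ is at most the average divergence conditional on $x^*$. Under (U) this equals $n\ln(1/\eta)$. Under (G) it is at most

$$n\ln(1/\eta)+\tfrac n2\big(\eta^2-1+(1-\eta)^2\big)\le n\ln(1/\eta).\qquad\square$$

## B Proof to Theorem 1

Put $z'=y-x$ and define

$$\alpha:=\tfrac1n\mathbb E\|z'\|^2-1,\qquad\omega:=1-\tfrac1n\mathbb E\langle z,z'\rangle .$$

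We express both errors through $\alpha$ and $\omega$, and then bound $\omega$ in two ways.

Under the joint law $q(dx)\varphi(y-x)$, the vector $z'$ is standard Gaussian. Its moment generating function satisfies

$$\ln\mathbb Ee^{\lambda(\|z'\|^2-n)}\le\frac{n\lambda^2}{1-2\lambda_+}\qquad(\lambda<\tfrac12).\tag{10}$$

The actual joint law has divergence $\Delta$ from this one. Applying (9) and optimizing over $\lambda$ gives

$$|\alpha|\le2\sqrt\varepsilon+2\varepsilon\le\delta+2\varepsilon/\delta.\tag{11}$$

Since $x-x^*=z-z'$,

$$D^*=2\omega+\alpha.\tag{12}$$

Now suppose $r$ is the posterior of $q$. Then $\mathbb E[z'|y]=-\nabla\ln f_q(y)$, and this map has Jacobian $I-\mathrm{Cov}(x|y)$. Both are integrable because $\mathbb E\|z'\|^2<\infty$. Gaussian integration by parts in $z$ gives $\mathbb E\operatorname{tr}\mathrm{Cov}(x|y)=n\omega$. Subtracting this variance from (12),

$$\bar D=\omega+\alpha,\qquad D^*=2\bar D-\alpha.\tag{13}$$

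### B.1 Proof to (3) and (4)

Let $h(\tau)$ be the differential entropy of $x^*+\tau z$. The I-MMSE identity [16] states that $h'(\tau)=n/\tau-nM(\tau)/\tau^3$. For $|t|\le\frac12$,

$$\frac{f_q(y+tz)}{f_q(y)}=\int\exp\big(-t\langle z,y-x\rangle-\tfrac12t^2\|z\|^2\big)\,q(dx|y).$$

Take logarithms, apply (9) with $P=r(\cdot|y)$, and average over $(x^*,z)$. On the left,

$$\mathbb E\ln f_q(y+tz)\le-h(1+t),\qquad\mathbb E\ln f_q(y)=-h(1)-\mathrm{KL}(p\|f_q).$$

Using (1), we obtain

$$tn(1-\omega)\ge h(1+t)-h(1)-\Delta-\tfrac12nt^2 .$$

Equivalently,

$$t\omega\le\int_1^{1+t}\frac{M(\tau)}{\tau^3}\,d\tau+\varepsilon+t-\ln(1+t)+\tfrac12t^2 .$$

Set $t=\delta$ and then $t=-\delta$. Since $M$ is nondecreasing,

$$M(1-\delta)-\tfrac32\delta-\varepsilon/\delta\le\omega\le M(1+\delta)+\delta+\varepsilon/\delta .$$

Together with (11) to (13), this proves (3) and (4).

### B.2 Proof to (5)

Let $u=\ln(f_q/p)$. For $q=\pi$ we have $\alpha=0$ and $\omega=M(1)$. Subtracting this case and integrating by parts,

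$$n(\omega-M(1))=\mathbb E\langle z,\nabla u(y)\rangle=\mathbb E\big[(\|z\|^2-n)\,u(y)\big].\tag{14}$$

The integration is valid because the logarithm of a Gaussian mixture grows at most quadratically, and its gradient at most linearly.

Since $\mathbb Ee^u=1$, we have $\Pr[u>t]\le e^{-t}$. Hence

$$\mathbb Eu_+^2\le2,\qquad\mathbb Eu_-=\Delta+\mathbb Eu_+\le\Delta+1.\tag{15}$$

By Cauchy-Schwarz, $u_+$ contributes at most $2\sqrt n$ to (14).

Set $L=2\ln(2nB)$ and $A=\{\|z\|^2<n-2\sqrt{nL}\}$. By (10), $\Pr[A]\le e^{-L}$. The contribution of $u_-$ to (14) is at most

$$2\sqrt{nL}\,(\Delta+1)+n\,\mathbb E[u_-;A].$$

To bound the last term, let $\mu$ be the law of $x$, so that $\mathrm{KL}(\mu\|q)\le\Delta$. By (9) and $p\le(2\pi)^{-n/2}$,

$$u_-(y)\le\Delta+\tfrac12\int\|y-\xi\|^2\mu(d\xi)\le\Delta+\|y\|^2+\mathbb E\|x\|^2 .$$

By (11), $\mathbb E\|z'\|^2\le2n+3\Delta$, so $\mathbb E\|x\|^2\le2n(B^2+1)+4n+6\Delta$. On $A$ we have $\|y\|^2\le2\|x^*\|^2+2n$, and $A$ is independent of $x^*$. Therefore

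$$n\,\mathbb E[u_-;A]\le ne^{-L}(7\Delta+12nB^2)\le2\Delta+3 .$$

It follows that $\omega-M(1)\le C(1+\Delta)\sqrt{L/n}$. Also $|\alpha|\le3(1+\Delta)/\sqrt n$ by (11). Now (13) and $\bar D\ge M(1)$ give (5). $\square$

## C Proof to Theorem 2 and Corollary 1

*Proof.* Insert $\Delta_k\le n\varepsilon_k$ into Theorem 1. For $k\le n$, we have $1+\Delta_k\le2n\varepsilon_k$, which gives (7). For $k>n$, use $\Delta_k\le\Delta_n$.

For Corollary 1(i), note that $\varepsilon_k$ decreases in $\sigma$. Take $\delta=\sqrt{\varepsilon_k}$, evaluated at $\sigma_0$. The last term of (6) then integrates to at most $9\sigma_0^2\delta$. The remaining part is

$$\int_{\sigma_0}^{2\sigma_0}\big(M((1+\delta)\sigma)-M(\sigma)\big)\frac{d\sigma}\sigma\le\int_{2\sigma_0}^{2(1+\delta)\sigma_0}M(\sigma)\frac{d\sigma}\sigma\le9\sigma_0^2\delta .$$

For (ii), write $M_n$ for the Bayes error in dimension $n$. It is an infimum, over bounded continuous estimators, of continuous functions of $\tau$. It is therefore upper semicontinuous and, being nondecreasing, right-continuous. Denoising blocks of length $m$ separately gives $M_n(\tau)\le M_m(\tau)+m\tau^2/n$.

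Given $\eta>0$, choose $m$ with $M_m(1)\le\inf_nM_n(1)+\eta$. Then choose $\delta\le\min\{\eta,\frac12\}$ with $M_m(1+\delta)\le M_m(1)+\eta$. For all large $n$, this gives $M_n(1+\delta)\le M_n(1)+3\eta$. Decreasing $\delta$ extends the inequality to the finitely many other $n$. Apply (6), let $k\to\infty$, and then let $\eta\to0$. $\square$

## D Proof to Theorem 3

Throughout, $n$ is large, $\kappa=0.008$, and $\mathbb B(x,\rho)$ is the ball of radius $\rho$ about $x$. The proof has four parts:

- We choose a lattice at the decoding threshold.
- We show that a periodic version of BA concentrates slowly at the lattice points.
- We transfer the periodic iterates to a cube.
- We find observations that the Bayes rule decodes and BA does not.

We first quantify the likelihood lost by blurring an atom.

**Lemma 2.** *Let $nv_0\ge8$ and $T=nv_0^2/64$. Let $\mu$ be a measure of mass at most $m$ on $\{\xi:nv_0\le\|\xi\|^2\le n\}$. Then*

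$$\Pr\big[\|z\|^2\le n\ \text{ and }\ (\mu*\varphi)(z)>e^{-T/2}m\,\varphi(z)\big]\le2e^{-T/2}.$$

*Proof.* Fix $\xi$ in the support and put $a=\|\xi\|^2/2\in[4,n/2]$. Expand $\varphi(z-\xi)/\varphi(z)=e^{\langle\xi,z\rangle-a}$ in a power series. Its average over any sphere about $0$ of radius at most $\sqrt n$ is at most

$$e^{-a}\sum_{j\ge0}\frac{a^j}{j!}\prod_{i=0}^{j-1}\Big(1+\frac{2i}n\Big)^{-1}.$$

The terms with $j<a/2$ sum to at most $e^{-a/8}$, by the Poisson lower tail bound. For $j\ge j_0:=\lceil a/2\rceil$, the product is at most $e^{-j_0(j_0-1)/(2n)}\le e^{-a^2/(16n)}$. So the average is at most $2e^{-a^2/(16n)}\le2e^{-T}$. Integrate over $\mu$ and apply Markov's inequality. $\square$

### D.1 The lattice

We use three known results. The first two concern a Haar-random lattice of covolume one.

- For a convex body of volume $n^4$, with probability tending to one as $n\to\infty$, every translate contains between $n^4/2$ and $2n^4$ lattice points [21].
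- The expected number of nonzero lattice points in a measurable set equals its volume [22].
- For $\rho\ge1$, a ball of radius $\rho$ can be covered by $Cn^{5/2}\rho^n$ unit balls [23].

Rescale to covolume $V=\operatorname{vol}\mathbb B(0,\sqrt n)/n^4$. Since $n^4(0.99)^n\to0$, there is a lattice $\Lambda$ with the following properties.

- Every ball of radius $\sqrt n$ contains between $n^4/2$ and $2n^4$ of its points.
- Every nonzero point has norm greater than $0.99\sqrt n$.

By Stirling's formula,

$$n^{-5}e^{(n-\|y\|^2)/2}\le V\varphi(y)\le n^{-4}e^{(n-\|y\|^2)/2}.\tag{16}$$

By the covering bound, a ball of radius $\rho\ge\sqrt n$ contains at most $n^3\operatorname{vol}\mathbb B(0,\rho)/V$ lattice points. Integrating over the level sets of $\varphi_t$ gives, for all $x$ and all $t>0$,

$$V\sum_{\lambda\in\Lambda:\,\|x-\lambda\|^2>n}\varphi_t(x-\lambda)\le n^3.\tag{17}$$

For $t\ge1$ and $\|w\|^2>tn$, we have $\varphi(w)\le(te^{1-t})^{n/2}\varphi_t(w)$. Hence

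$$V\sum_{\lambda\in\Lambda:\,\|x-\lambda\|^2>tn}\varphi(x-\lambda)\le n^3(te^{1-t})^{n/2}.\tag{18}$$

Define $\Theta_t(y)=V\sum_{\lambda\in\Lambda}\varphi_t(y-\lambda)$, and put $\Theta=\Theta_1$ and $\Theta^\circ=\Theta-V\varphi$. The point counts, (16) and (17) give

$$\Theta\ge\frac1{2n},\qquad\Theta_t\le e^nt^{-n/2}\quad(0<t\le1).\tag{19}$$

We also have

$$(\varphi*\Theta^\circ)(\xi)=V\sum_{\lambda\ne0}\varphi_2(\xi-\lambda)\le2n^3\qquad(\|\xi\|^2\le\kappa n).\tag{20}$$

Indeed, (17) covers the points farther than $\sqrt n$ from $\xi$. There are at most $2n^4$ others, each at distance at least $0.9\sqrt n$. They contribute at most $2(e/2)^{n/2}e^{-0.81n/4}\le1$.

### D.2 The periodic iteration concentrates slowly

Define

$$\bar q_0=1,\qquad\bar f_j=\varphi*\bar q_j,\qquad\bar g_j=\varphi*(\Theta/\bar f_j),\qquad\bar q_{j+1}=\bar g_j\bar q_j .$$

These functions are even and $\Lambda$-periodic. Convolution with $\varphi$ is self-adjoint on periodic functions, so each $\bar q_j$ has mass $V$ on a fundamental cell. Thus $\bar f_j$ is an average of translates of $\Theta$, and (19) gives

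$$\frac1{2n}\le\bar f_j\le e^n\qquad\text{for every }j.\tag{21}$$

**Lemma 3.** *Let $1\le k\le n/\ln^2n$ and $v=(k\ln n)^{-1/2}$. Then $\bar q_k(\xi)\le e^{5n}v^{-n/2}$ whenever $\|\xi\|^2\le\kappa n$.*

*Proof.* We isolate the part of the update that comes from the lattice point $0$. Put

$$H_j=\frac{V\varphi}{\bar f_j},\qquad G_j=\ln(\varphi*H_j),\qquad\gamma_j=G_j(0)+6,\qquad\Gamma=\sum_{j<k}\gamma_j .$$

The function $\bar f_j/\varphi$ is a Laplace transform, so $H_j$ is log-concave. Convolution preserves log-concavity [24]. Hence $G_j$ is concave and even, and is largest at $0$.

*Step 1: $H_j$ is bounded below on a set of constant measure.* By (20), $\mathbb E\Theta^\circ(z)\le2n^3$, so

$$\Pr[\Theta^\circ(z)>n^5]\le2n^{-2}.\tag{22}$$

By (16), $V\varphi(z)\ge n^{10}$ when $\|z\|^2\le n-30\ln n$. Therefore $V\varphi(z)\ge\Theta(z)/2$ with probability at least $\frac12-o(1)$.

Periodicity gives $\mathbb E[\bar f_j(z)/\Theta(z)]=1$, so $\bar f_j(z)\le8\Theta(z)$ with probability at least $\frac78$. Thus $S=\{H_j\ge1/16\}$ has Gaussian measure at least $\frac14$. In particular, $G_j(0)\ge-\ln64$ and $\gamma_j\ge0$.

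*Step 2: an upper bound near $0$.* For $\|\xi\|^2\le\kappa n$, (20) and (21) give

$$\bar g_j(\xi)\le e^{G_j(0)}+4n^4\le n^5e^{\gamma_j}.$$

Since $5k\ln n\le n$, it follows that

$$\bar q_k(\xi)\le e^{n+\Gamma}.\tag{23}$$

*Step 3: growth at $0$ forces growth nearby.* Let $\nu$ be the probability density $\varphi H_je^{-G_j(0)}$. It is a log-concave multiple of $\varphi$. So, like $\varphi$, it satisfies Talagrand's inequality $W_2^2(\cdot,\nu)\le2\,\mathrm{KL}(\cdot\|\nu)$ [25].

Let $\varphi_S$ be $\varphi$ conditioned on $S$. Then $\mathrm{KL}(\varphi_S\|\varphi)\le\ln4$ and $\mathrm{KL}(\varphi_S\|\nu)\le G_j(0)+\ln64$. The triangle inequality gives $W_2(\varphi,\nu)\le2\sqrt{\gamma_j}$.

Couple $z\sim\varphi$ and $\zeta\sim\nu$ optimally, so that $\mathbb E\langle z,\zeta\rangle\ge n-2\sqrt{n\gamma_j}$. Put $w=\sqrt v\,z+\sqrt{1-v}\,z''$, with $z''$ an independent standard Gaussian. Then $w$ is standard Gaussian, and

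$$I(w;\zeta)\le I(w;z)=-\tfrac n2\ln(1-v).$$

We have $G_j(\xi)-G_j(0)=\ln\mathbb E_\nu e^{\langle\xi,\zeta\rangle}-\|\xi\|^2/2$. At $\xi=\sqrt v\,w$, apply (9) with $P$ the conditional law of $\zeta$ given $w$, and average over $w$. Since $v\le\frac12$,

$$\mathbb EG_j(\sqrt v\,w)-G_j(0)\ge v\,\mathbb E\langle z,\zeta\rangle+\tfrac n2\ln(1-v)-\tfrac{nv}2\ge-2v\sqrt{n\gamma_j}-\tfrac{nv^2}2 .$$

Now use $\bar g_j\ge e^{G_j}$, sum over $j$, and apply Cauchy-Schwarz:

$$\mathbb E\ln\bar q_k(\sqrt v\,w)\ge\Gamma-6k-2v\sqrt{nk\Gamma}-\tfrac12knv^2.\tag{24}$$

*Step 4: mass is conserved.* By periodicity, $\mathbb E[(\bar q_k/\Theta_v)(\sqrt v\,w)]=1$. Jensen's inequality and (19) then bound the left side of (24) by $n+\frac n2\ln(1/v)$. Write $\Gamma=nt$. Since $6k+\frac12knv^2\le n$,

$$t-2\sqrt{t/\ln n}\le2+\tfrac12\ln(1/v)\le2+\tfrac14\ln n .$$

This rules out $t\ge\ln n$. Consequently $t\le4+\frac12\ln(1/v)$, and (23) proves the lemma. $\square$

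### D.3 Transfer to the cube

Let $B=n^4$ and $Q_j=[-B+jn,B-jn]^n$. Take $\pi$ uniform on $\Lambda\cap Q_0$, and run Algorithm 1 from (U).

With $Z=V|\Lambda\cap Q_0|$, put $\tilde p=Zp$, $\tilde q_0=\mathbf 1_{Q_0}$, and $\tilde q_j=Zq_j$ for $j\ge1$. These satisfy recursion (2), with $\tilde f_j=\varphi*\tilde q_j$ and $\tilde g_j=\varphi*(\tilde p/\tilde f_j)$. Also $\tilde p\le\Theta$. Each Voronoi cell of $\Lambda$ lies within distance $\sqrt n$ of its center, so each $\tilde q_j$ has total mass at most $(3B)^n$.

**Lemma 4.** *For $j\le n$, we have $|\ln(\tilde q_j/\bar q_j)|\le e^{-n}$ on $Q_j$. Also $|\ln(\tilde f_j/\bar f_j)(y)|\le2e^{-n}$ whenever $\mathbb B(y,n/2)\subset Q_j$.*

*Proof.* Let $\eta=e^{-n^2/50}$ and $d_j=3(2^j-1)\eta\le e^{-n}$. We prove by induction that $|\ln(\tilde q_j/\bar q_j)|\le d_j$ on $Q_j$. This holds for $j=0$. Assume it for $j$.

Suppose $\mathbb B(y,n/2)\subset Q_j$. By the mass bound and (18), points outside this ball contribute at most $e^{-n^2/9}$ to each of $\tilde f_j(y)$, $\bar f_j(y)$ and $\Theta(y)$. The lower bounds in (19) and (21) then give

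$$|\ln(\tilde f_j/\bar f_j)(y)|\le d_j+\eta,\qquad|\ln(\tilde p/\Theta)(y)|\le\eta.\tag{25}$$

Now let $x\in Q_{j+1}$. Then (25) holds for all $y\in\mathbb B(x,n/2)$.

For $\rho=\|y-x\|>n/2$, let $b$ be the point of the segment from $x$ to $y$ at distance $n/2$ from $x$. The ball $\mathbb B(b,\sqrt n)$ lies in $Q_j$ and contains a fundamental cell. It therefore has mass at least $V/e\ge1$ under both $\tilde q_j$ and $\bar q_j$. All its points are within $\rho-n/4$ of $y$. Hence

$$\frac{\varphi(y-x)}{\min\{\tilde f_j(y),\bar f_j(y)\}}\le e^{-\rho n/4+n^2/32}\le e^{-\rho n/8}.$$

Since $\tilde p\le\Theta\le e^n$, these $y$ contribute at most $e^{-n^2/40}$ to $\tilde g_j(x)$ and to $\bar g_j(x)$. By (19) and (21), $\bar g_j\ge e^{-n}/(2n)$. Together with (25), this yields $|\ln(\tilde g_j/\bar g_j)(x)|\le d_j+3\eta$.

As $d_{j+1}=2d_j+3\eta$, the induction is complete. The second assertion follows from (25). $\square$

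### D.4 The denoising error

Fix $1\le k\le cn/\ln^2n$. With $v$ as in Lemma 3, set

$$v_0=e^{-14}v,\qquad T=\frac{nv_0^2}{64}=\frac{e^{-28}\,n}{64\,k\ln n}.$$

For small $c$, we have $200\ln n\le T\le\kappa n/2$. Call $\{\|\xi\|^2<nv_0\}$ the core and $\{nv_0\le\|\xi\|^2\le\kappa n\}$ the ring. The ring lies in the Voronoi cell of $0$, so its $\bar q_k$-mass is at most $V$.

Let $E$ be the event that the following three conditions hold.

1. $n-T/2\le\|z\|^2\le n-30\ln n$.
2. $\Theta^\circ(z)\le n^5$.
3. The ring contributes at most $e^{-T/2}V\varphi(z)$ to $\bar f_k(z)$.

The density of $\|z\|^2$ is at least $c/\sqrt n$ on $[n-\sqrt n,n]$. By (22) and Lemma 2, conditions 2 and 3 remove probability $O(n^{-2})$. Thus

$$\Pr[E]\ge c\min\{1,T/\sqrt n\}.\tag{26}$$

On $E$, three regions contribute little to $\bar f_k(z)=\int\varphi(z-\xi)\bar q_k(\xi)\,d\xi$.

- The core has mass at most $e^{-2n}n^4V$ by Lemma 3. By (16), it contributes at most $e^{-n}$.
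- The ring contributes at most $e^{-T/4}\le n^{-50}$, by (16) and conditions 1 and 3.
- The set $\{\|z-\xi\|^2>(1+\kappa/2)n\}$ contributes at most $e^{-cn}$, by periodicity and (18).

Since $\bar f_k\ge1/(2n)$, the remaining points contribute a fraction at least $1-n^{-40}$. Each of them satisfies

$$2\langle\xi,z\rangle=\|\xi\|^2+\|z\|^2-\|z-\xi\|^2\ge\kappa n/4.\tag{27}$$

Comparing volumes of Voronoi cells gives $\Pr[x^*\in Q_{k+1}]\ge(1-2n^2/B)^n\to1$. This event is independent of $E$. Suppose both occur.

By periodicity and Lemma 4, the posterior $q_k(\cdot|y)$ gives probability at least $1-n^{-39}$ to points $x^*+\xi$ satisfying (27). The cube has diameter $2n^{4.5}$, so the posterior mean $m_k(y)$ obeys

$$\langle m_k(y)-x^*,z\rangle\ge\kappa n/9,\qquad\text{hence}\qquad\|m_k(y)-x^*\|\ge\kappa\sqrt n/9 .$$

The true posterior puts mass at most $\Theta^\circ(z)/(V\varphi(z))\le n^{-5}$ away from $x^*$. Its mean $m_\pi(y)$ is therefore within distance $1$ of $x^*$. By orthogonality,

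$$\bar D_k-M(1)=\tfrac1n\mathbb E\|m_k(y)-m_\pi(y)\|^2.\tag{28}$$

Now (26) proves (8).

Finally, (11), (13) and Lemma 1 give

$$D_k^*-2M(1)\ge2\big(\bar D_k-M(1)\big)-2\sqrt{\varepsilon_k}-2\varepsilon_k ,$$

where $\varepsilon_k\le6\ln n/k$. For $C\ln n\le k\le cn/\ln^3n$, the subtracted terms total at most the right side of (8). $\square$

## E Proof to Theorem 4

*Proof.* Here $B=1$, so $q_0=\varphi$ and $f_0=\varphi_2$. We first choose the source by a standard random coding argument.

Let $\pi$ be uniform on $N=\lceil2^{n/2}e^{-10\sqrt n}\rceil$ independent standard Gaussian codewords. Over the joint randomness, $\iota=\ln(\varphi(z)/f_0(y))$ has mean $\frac n2\ln2$ and variance $n/2$. Given $(x^*,y)$, each other codeword has expected likelihood $f_0(y)$. Jensen's inequality therefore gives

$$\mathbb E\Delta_0\le\mathbb E\ln(1+e^\iota/N)\le C\sqrt n .$$

By Chebyshev's inequality, $\iota\ge\ln N+\sqrt n$ with probability at least $0.99$. On that event, the expected posterior mass away from $x^*$ is at most $e^{-\sqrt n}$. All codewords have norm at most $3\sqrt n$ with probability $1-o(1)$.

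Call a codeword *isolated* if no other lies within $\sqrt n/2$ of it. By a Chernoff bound, $x^*$ fails to be isolated with probability at most $N(e^{7/8}/8)^{n/2}=o(1)$. So the event

$$E_0=\{x^*\text{ is isolated and }\|m_\pi(y)-x^*\|\le1\}$$

has probability at least $0.98$.

By Markov's inequality, the codebook satisfies $\Pr[E_0]\ge0.9$ with probability at least $0.8$, and $\Delta_0\le C\sqrt n$ with probability at least $0.9$. It satisfies $\mathbb E\|x^*\|^2\le n$ with probability $\frac12-o(1)$. Fix a codebook with all three properties.

Next we bound the mass of $q_k$ near an isolated codeword $a$. Set

$$v=\frac\kappa{k+1},\qquad v_0=e^{-14}v,\qquad T=\frac{nv_0^2}{64},\qquad w_a=q_k\big(\mathbb B(a,\sqrt n/4)\big).$$

These balls are disjoint, so $\sum_aw_a\le1$.

Each function $\ln g_j(x)+\|x\|^2/2$ is convex. Hence $\ln q_k(x)+(k+1)\|x\|^2/2$ is convex. It follows that $q_k(x)$ is at most $e^{n/2}$ times its average over $\mathbb B(x,\sqrt{nv})$. Integrating over $x\in\mathbb B(a,\sqrt{nv_0})$ gives

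$$q_k\big(\mathbb B(a,\sqrt{nv_0})\big)\le e^{n/2}(v_0/v)^{n/2}w_a=e^{-6.5n}w_a .$$

With probability at least $\frac14$, the event $E_0$ and the following four statements all hold.

1. $(1-\kappa/8)n\le\|z\|^2\le n$, and $\mathbb B(x^*,\sqrt{\kappa n})$ contributes at most $2e^{-T/2}w_{x^*}\varphi(z)$ to $f_k(y)$. For isolated $x^*$, this has probability $\frac12-o(1)$, by the last display and Lemma 2.
2. $w_{x^*}\le20/N$. An isolated codeword violating this is drawn with probability at most $1/20$.
3. $p(y)/f_k(y)\le e^{20(\Delta_0+1)}$. This fails with probability at most $1/20$, by (15) and $\Delta_k\le\Delta_0$.
4. $\int\|y-x\|^2q_k(dx|y)\le(1+\kappa/8)n$. This fails with probability $o(1)$, because (9) and (10) with $\lambda=n^{-1/4}$ give $\mathbb E(\|z'\|^2-n)_+=O(n^{3/4})$.

Since $\varphi(z)/N\le p(y)$, statements 1 to 3 bound the posterior mass of $\mathbb B(x^*,\sqrt{\kappa n})$ by $40e^{-T/2+20(\Delta_0+1)}$. This is at most $\frac12$ when $k\le cn^{1/4}$ and $c$ is small. Consequently

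$$2\langle m_k(y)-x^*,z\rangle=\int\big(\|x-x^*\|^2+\|z\|^2-\|y-x\|^2\big)\,q_k(dx|y)\ge\frac{\kappa n}4 .$$

So $\|m_k(y)-x^*\|\ge\kappa\sqrt n/8$, while $\|m_\pi(y)-x^*\|\le1$. Identity (28) completes the proof. $\square$
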